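# Multi-Product Pricing with Budget Ranges

Claude

*Autonomous unpublished manuscript*

## Abstract

Aggarwal, Feder, Motwani and Zhu asked what happens to non-parametric pricing when consumers have a lower as well as an upper bound on what they will spend. We study this question for unlimited supply under a price ladder. Let $N$ be the number of products plus consumers.

When ranges may depend on the product, we determine the approximability up to a factor $\log^{\varepsilon}N$. The threshold is $\log^2 N$ if consumers buy the cheapest acceptable product (Min-Buying), and $\log N$ if they buy the most expensive one (Max-Buying). The lower bounds assume that NP has no randomized quasi-polynomial-time algorithms. The upper bounds use a recent algorithm for submodular orienteering.

When each consumer has a single range, the logarithms disappear. We give a $(2+\varepsilon)$-approximation for arbitrary preference rankings and prove that problem APX-hard. Max-Buying is then solvable exactly, while Min-Buying is strongly NP-hard and has a quasi-polynomial-time approximation scheme.

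## 1 Introduction

A shopper who plans to spend between twenty and thirty thousand dollars on a car will ignore one priced at fifty thousand, and may well ignore one priced at eight. A seller who collects such ranges would like to turn them into prices.

Rusmevichientong, Van Roy and Glynn [14] proposed optimizing prices directly on a sample of consumer profiles. They also introduced the *price ladder*, an order on the prices that is fixed in advance. Aggarwal, Feder, Motwani and Zhu [2] showed that a ladder yields a PTAS for Max-Buying, and for Rank-Buying when budgets agree with rankings. They also showed that a single price is an $O(\log m)$-approximation for $m$ consumers in each of their six basic models. Briest and Krysta [5] proved the two ladder problems strongly NP-hard. For Min-Buying with product-dependent budgets, they proved hardness within $\log^{\varepsilon}m$ for some $\varepsilon>0$, even with a ladder. Chalermsook et al. [6] raised the Min-Buying exponent to $1-\varepsilon$ under a stronger complexity assumption.

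In these models a product that becomes cheaper remains acceptable. Aggarwal et al. close by suggesting *budget ranges*, particularly together with Min-Buying. Ranges defeat both of their basic tools. Rounding prices down can lose every sale, and a single price may serve just one of $m$ consumers who are all willing to pay nearly the same amount.

We now define the model. There are $n$ products in unlimited supply and $m$ consumers, and $N=n+m$. The seller chooses nonnegative integer prices obeying the ladder
$$P_1\le P_2\le\dots\le P_n .$$
Consumer $j$ has a nonempty set $S_j$ of products. For each $i\in S_j$ she has an integer *floor* $\ell_{ij}\ge0$ and an integer *budget* $b_{ij}\ge\ell_{ij}$, given in binary. She finds $i\in S_j$ *acceptable* if $\ell_{ij}\le P_i\le b_{ij}$, and she buys one acceptable product if there is any. The maximum revenue is denoted $OPT$. We distinguish the following cases.

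1. Under *Max-Buying* she takes the most expensive acceptable product, and under *Min-Buying* the cheapest. Under *Rank-Buying* she takes the best one in her own fixed ranking of $S_j$. Because of the ladder, the first two rules are special cases of the third.
2. Ranges are *uniform* if $\ell_{ij}=\ell_j$ and $b_{ij}=b_j$ for all $i\in S_j$. Without this restriction they are *general*.

The table lists our results. Starred bounds assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{\operatorname{polylog}n})$. Floors are *$K$-sparse* if every interval $[p,2p]$ with $p>0$ contains at most $K$ distinct floors.

| Model (with ladder) | Ratio [hardness] | Further results |
|---|---|---|
| General, Min-Buying | $O(\log^2N)$ $[\log^{2-\varepsilon}N]^*$ | Upper bound holds for every buying rule |
| General, Max-Buying | $O(\log N)$ $[\log^{1-\varepsilon}N]^*$ | Lower bound holds for every buying rule |
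| Uniform, Rank-Buying | $2+\varepsilon$ [APX-hard] | PTAS for $O(1)$-sparse floors |
| Uniform, Min-Buying | $2+\varepsilon$ [strongly NP-hard] | $1+\varepsilon$ in quasi-polynomial time; PTAS if $b_j=O(\ell_j)$ |
| Uniform, Max-Buying | Exact | One minimum cut |

The first row shows that the logarithmic guarantee shared by the models of [2] does not survive budget ranges. The ladder itself is responsible for the extra logarithm: without it, the first two rows have ratios $O(\log m)$ and $O(1)$. The main algorithmic idea is in the third row. A floor couples prices of very different magnitudes, so a dynamic program over neighboring price levels no longer works. We replace it by a fixed-point computation.

Section 2 treats uniform ranges. Section 3 proves the lower bounds for general ranges, and Section 4 derives the matching upper bounds from an algorithm of Belgi and Nutov [4]. Section 5 states what remains open. Appendix A applies our reduction to the repetition-free longest common subsequence problem.

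## 2 Uniform Ranges with Price-Ladder

We begin with conventions that apply to general ranges as well. We write $[E]$ for the indicator of $E$ and take $0<\varepsilon\le1/2$. Let $B=\max b_{ij}$, which we assume is positive. Pricing everything at $B$ shows that $OPT\ge B$. Define
$$Q=\{b_{ij}\}\cup\{\ell_{ij}-1:\ell_{ij}\ge1\}\cup\{B+1\}.$$
Cap all prices at $B+1$ and round each one up to $Q$. This preserves the ladder and every consumer's set of acceptable products, and it lowers no payment. Hence prices in $Q$ suffice.

### 2.1 An Exact Algorithm for Max-Buying

We use the standard encoding of ordered labels by cuts; see, for example, Ishikawa [12].

**Lemma 1** *Let prices come from an explicit finite set, with each $P_i$ confined to a given interval. Consider a sum of arbitrary functions of single prices and of terms $-w[P_a<\alpha][P_c>\beta]$ with $w\ge0$. It can be maximized subject to the ladder by one minimum cut computation.*

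**Proof:** Create a node $(i,q)$ for each product $i$ and available price $q$. Placing it on the source side means $P_i\ge q$. Add infinite arcs from $(i,q)$ to $(i,q')$ for $q'<q$, and from $(i,q)$ to $(i+1,q)$. Nodes whose side is determined by the intervals, including those for the least available price, are merged with the source or the sink. Finite cuts now correspond to feasible price vectors.

A function of $P_i$ is a linear combination of the indicators $[P_i\ge q]$, so up to a constant it is represented by arcs at the source and the sink. In a term $-w[P_a<\alpha][P_c>\beta]$, each of the statements $P_c>\beta$ and $P_a\ge\alpha$ is either constant or represented by a node. An arc of capacity $w$ from the first to the second is cut exactly when the penalty is due. □

For $S=\{s_1<\dots<s_r\}$ and $\ell\le b$, let $\operatorname{cov}(S,\ell,b)$ indicate that some product of $S$ has its price in $[\ell,b]$. Under the ladder,
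$$\operatorname{cov}(S,\ell,b)=1-[P_{s_1}>b]-[P_{s_r}<\ell]-\sum_{k<r}[P_{s_k}<\ell]\,[P_{s_{k+1}}>b].\tag{1}$$
Indeed, a nondecreasing sequence misses an interval exactly when it starts above it, ends below it, or jumps over it, and these events are disjoint. So Lemma 1 maximizes any nonnegative combination of such indicators.

**Theorem 1** *Max-Buying with uniform ranges and a price ladder is solvable in polynomial time.*

**Proof:** Let $q_1<\dots<q_r$ be the elements of $Q\cap[\ell_j,b_j]$, and put $q_0=0$. For prices in $Q$, consumer $j$ pays $\sum_{k=1}^r(q_k-q_{k-1})\operatorname{cov}(S_j,q_k,b_j)$. Apply (1) and Lemma 1. □

For zero floors, the supermodularity behind this argument is due to Rusmevichientong et al. [14].

### 2.2 An Algorithm for Rank-Buying

Here we can allow somewhat more than uniform ranges. Call an instance *single-floor* if each consumer $j$ has one floor $\ell_j$ and either follows Max-Buying, or follows a ranking in which $b_{i'j}\ge b_{ij}$ whenever she prefers $i'$ to $i$. This class contains all uniform instances, whatever the rankings. With zero floors it consists of the models for which [2] gives a PTAS.

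**Lemma 2** *In a single-floor instance, let $P'\le P$ coordinatewise, and suppose the same products have price at least $\tau>0$ under both vectors. If $\ell_j\le\tau$ and consumer $j$ pays at least $\tau$ under $P$, then she pays at least $\tau$ under $P'$.*

**Proof:** Let her buy $i$ under $P$. Since $\ell_j\le\tau\le P'_i\le P_i$, product $i$ remains acceptable. This settles Max-Buying. Otherwise, suppose that under $P'$ she buys a preferred product $i'$ with $P'_{i'}<\tau$. Then
$$\ell_j\le P'_{i'}\le P_{i'}<\tau\le b_{ij}\le b_{i'j}.$$
So $i'$ was already acceptable under $P$, a contradiction. □

Fix a grid of integer prices $0=\pi_0<\pi_1<\dots<\pi_L=B+1$. A price vector on the grid is described by its *thresholds* $0\le x_1\le\dots\le x_L\le n$, where $x_t$ is the number of products priced below $\pi_t$.

We divide the revenue among the thresholds. Let $f_j$ be the least $t\ge1$ with $\pi_t\ge\ell_j$, and define
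$$w_{jt}=\begin{cases}0&t<f_j,\\ \pi_t&t=f_j,\\ \pi_t-\pi_{t-1}&t>f_j,\end{cases}
\qquad D_t(x)=\sum_j w_{jt}\,[\,j\text{ pays at least }\pi_t\,].$$
A consumer who pays $\pi_s>0$ has $s\ge f_j$, so her weights telescope to $\pi_s$. The revenue is therefore $\sum_tD_t(x)$. Larger thresholds mean lower prices, and $w_{jt}>0$ implies $\ell_j\le\pi_t$. Lemma 2 thus gives
$$z\ge x\ \text{ and }\ z_t=x_t\quad\Longrightarrow\quad D_t(z)\ge D_t(x).\tag{2}$$

Although $D_t$ may depend on every threshold, property (2) lets us blame a shortfall in $D_t$ on threshold $t$ alone. Given *targets* $r_1,\dots,r_L$, run the following procedure.

1. Set $z=(n,\dots,n)$.
2. If $D_t(z)\ge r_t$ for all $t$, return $z$.
3. Otherwise pick $t$ with $D_t(z)<r_t$. If $z_t=0$, fail. If not, decrease $z_t$ by one, replace $z_s$ by $\min(z_s,z_t)$ for all $s<t$, and return to step 2.

Enumerating targets for the price levels is an idea from the appendix of [2]. The procedure is a form of propagation for max-closed constraints [13].

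**Lemma 3** *In a single-floor instance, a $1-\varepsilon$ fraction of the best revenue on the grid can be obtained in time $(9/\varepsilon)^L$ times a polynomial in $L$ and the input size.*

**Proof:** The procedure stops after at most $nL$ decrements. Suppose some $x$ meets all the targets. We claim that $z\ge x$ throughout. If $D_t(z)<r_t\le D_t(x)$, then (2) forces $z_t>x_t$. After the decrement we still have $z_t\ge x_t\ge x_s$ for all $s<t$, which proves the claim. In particular, the procedure does not fail.

Let $x^*$ be optimal on the grid, with revenue $R^*$. We may assume $R^*\ge1$. Try every power of two $V\le mB$; one of them satisfies $V\le R^*<2V$. For each $V$, try all target vectors whose entries are nonnegative multiples of $\varepsilon V/L$ and sum to at most $2V$. Their number is
$$\binom{L+\lfloor2L/\varepsilon\rfloor}{L}\le(9/\varepsilon)^L.$$
One of these vectors is obtained by rounding each $D_t(x^*)$ down. For it, the procedure returns revenue at least $R^*-\varepsilon V\ge(1-\varepsilon)R^*$. □

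Put $\theta=\varepsilon B/m$. The *geometric grid* consists of $0$, $B+1$, and those numbers $\lceil\theta(1+\varepsilon)^k\rceil$, $k\ge0$, that are at most $B$. It has $L=O(\varepsilon^{-1}\log(m/\varepsilon))$. Rounding an integer $p\in[\theta,B]$ down to this grid leaves at least $p/(1+\varepsilon)$. Payments below $\theta$ total at most $\varepsilon B\le\varepsilon\,OPT$.

**Theorem 2** *Under a price ladder, the following hold for every fixed $\varepsilon>0$.*

*(a) Rank-Buying with uniform ranges and arbitrary rankings has a polynomial-time $(2+\varepsilon)$-approximation.*

*(b) For fixed $K$, single-floor instances with $K$-sparse floors have a polynomial-time $(1+\varepsilon)$-approximation.*

**Proof:** Take an optimal $P$ with prices at most $B+1$. Round it down to a grid containing the geometric grid, obtaining $P'$. Call a consumer *safe* if the product $i$ that she buys under $P$ has $P'_i\ge\ell_j$. If a safe consumer has $P_i\ge\theta$, then Lemma 2 with $\tau=P'_i$ shows that she pays at least $P_i/(1+\varepsilon)$ under $P'$.

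For (a), use the geometric grid, for which $(9/\varepsilon)^L$ is polynomial in $m$. Let $W$ be the revenue under $P$ from consumers who pay at least $(1+\varepsilon)\ell_j$. Those among them who pay at least $\theta$ are safe. Lemma 3 therefore finds revenue at least
$$\frac{1-\varepsilon}{1+\varepsilon}\max(W-\varepsilon B,0)\ \ge\ W-3\varepsilon\,OPT.$$
Separately, maximize $\sum_j\ell_j\operatorname{cov}(S_j,\ell_j,b_j)$ by Lemma 1. This sum is a lower bound on the revenue under any buying rule. At $P$ it is at least $(OPT-W)/(1+\varepsilon)$. The two solutions together earn at least $(1-4\varepsilon)OPT$, so the better one earns half of that.

For (b), add all floors in $[\theta,B]$ to the grid. Then $L=O((K+\varepsilon^{-1})\log(m/\varepsilon))$, and every consumer who pays at least $\theta$ is safe. Lemma 3 gives revenue at least $(1-3\varepsilon)OPT$. Rescaling $\varepsilon$ finishes both parts. □

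### 2.3 Approximation Schemes for Min-Buying

For Min-Buying we can round the payments and leave the prices alone. The geometric grid divides the prices into *zones* $[\pi_t,\pi_{t+1})$, together with a last zone $\{B+1\}$. Let $\bar P_i$ be the lower end of the zone containing $P_i$. The *rounded revenue* credits $\bar P_i$ for each sale of product $i$. It never exceeds the true revenue, and its maximum is at least $(OPT-\varepsilon B)/(1+\varepsilon)$.

**Theorem 3** *Min-Buying with uniform ranges and a price ladder has a $(1+\varepsilon)$-approximation in time $n^{O(\varepsilon^{-1}\log(m/\varepsilon))}$ times a polynomial. If every consumer has $\ell_j=0$ or $b_j\le R\ell_j$, the first factor can be replaced by $n^{O(\varepsilon^{-2}\log 2R)}$. For fixed $R$ this is a PTAS.*

**Proof:** Fix the zone of every product. There are at most $(n+1)^L$ ways to do so. As before, it suffices to use prices in $Q\cup\{\pi_t-1:t\ge1\}$.

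Consider a consumer $j$ whose floor lies in zone $t$. Let $S$ consist of her products in that zone, and let $a$ be the last of them. Let $c$ be her first product in a higher zone. Her rounded payment is
$$\pi_t\operatorname{cov}(S,\ell_j,b_j)+\bar P_c\,[P_a<\ell_j]\,[P_c\le b_j].\tag{3}$$
To see this, note that products in lower zones are below her floor. She buys in zone $t$ if she can. If she cannot and $P_a\ge\ell_j$, then $P_a>b_j$ and she buys nothing. If $P_a<\ell_j$, she buys $c$ or nothing. When $S$ is empty, we omit the first term and read $[P_a<\ell_j]$ as 1. When $c$ does not exist, we omit the second term.

The number $\bar P_c$ is fixed, and
$$[P_a<\ell_j][P_c\le b_j]=[P_a<\ell_j]-[P_a<\ell_j][P_c>b_j].$$
So (1) and Lemma 1 maximize the rounded revenue for this choice of zones. This proves the first claim.

For the second we use shifting [11]. A consumer with floor zero buys her first product or nothing, so her payment is a function of one price. For any other consumer, $(\ell_j,b_j]$ contains at most $d=\lceil\log_{1+\varepsilon}R\rceil+1$ grid points. Let $J=\lceil d/\varepsilon\rceil$. Group the zones into blocks of $J$ consecutive zones, using one of the $J$ possible offsets. Disregard consumers with positive floors whose ranges meet two blocks. Each consumer is disregarded for at most $d$ offsets, so some offset loses at most an $\varepsilon$ fraction of the optimal rounded revenue.

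Each block receives an interval of products. It earns revenue from the consumers with positive floors whose ranges lie inside it, and from the zero-floor consumers whose first product is in its interval. This revenue does not depend on prices in other blocks. For each block and interval, its maximum is found with at most $(n+1)^J$ minimum cuts. A dynamic program over the blocks, whose state is the number of products already placed, then chooses the intervals. □

### 2.4 Negative Results for Uniform Ranges

Without floors, uniform Min-Buying with a ladder is solvable exactly [14]. With floors it is not, unless P = NP.

**Theorem 4** *Min-Buying with uniform ranges and a price ladder is strongly NP-hard, even if $|S_j|\le2$ and $b_j\le2\ell_j$ for all $j$.*

**Proof:** We reduce from independent set in a graph $([n],E)$. Product $i$ has two *intended* prices $p_i+y_i$, where $p_i=2n+2i$ and $y_i\in\{0,1\}$. For each edge $ik$ with $i<k$, create a consumer with set $\{i,k\}$ and range $[p_i+1,p_k+1]$. At intended prices she pays
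$$p_k+y_k-(p_k-p_i-1)y_i-y_iy_k.$$
Let $c_i\le n$ be the total coefficient of the linear term $y_i$ in these payments, and put $A=2|E|+1$. Add $A$ consumers with set $\{i\}$ and range $[p_i,p_i]$. Add $Ap_i+1-c_i$ consumers with set $\{i\}$ and range $[p_i,p_i+1]$.

If some prices are not intended, reset each of them to its $p_i$. The result obeys the ladder. It gains at least $Ap_1$ from single-product consumers and loses at most $2p_1|E|$ from the others. Hence every optimum uses intended prices. There the revenue is a constant plus
$$\sum_iy_i-\sum_{ik\in E}y_iy_k,$$
whose maximum is the independence number. All numbers are polynomially bounded. □

The next theorem shows that the sparsity assumption in Theorem 2(b) cannot simply be dropped, and that the PTAS of Theorem 3 does not extend to arbitrary rankings, unless P = NP.

**Theorem 5** *Rank-Buying with uniform ranges and a price ladder is APX-hard, even if $|S_j|\le3$ and $b_j\le5\ell_j$ for all $j$.*

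**Proof:** Independent set is APX-hard in cubic graphs [3]. Take such a graph with $g$ vertices, where $g$ is large. Color it properly with colors $\kappa(v)\in\{1,2,3,4\}$, and number the vertices in order of color. Put $M=g^2$ and $p_v=\kappa(v)M+2v$.

The products, in ladder order, are $d_1,1,d_2,2,\dots,d_g,g$. The intended price of $d_v$ is $p_v$. The intended prices of $v$ are $p_v+y_v$ with $y_v\in\{0,1\}$. We create the following consumers.

- For each $v$, there are 200 with set $\{d_v\}$ and range $[p_v,p_v]$, and 200 with set $\{v\}$ and range $[p_v,p_v+1]$.
- For each $v$, there are $12/\kappa(v)$ with set $\{v\}$ and range $[p_v+1,p_v+1]$.
- For each edge $uv$ with $u<v$, there are 13 with ranking $v\succ u\succ d_v$ and range $[p_u+1,p_v]$.

Reset each price that is not intended to its $p_v$. Each reset gains at least $200M$ and affects at most 39 edge consumers, each paying at most $5M$. The final vector obeys the ladder. So we may assume that all prices are intended.

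An edge consumer then pays $p_v-(p_v-p_u-1)y_uy_v$, where $p_v-p_u-1\ge M$. The revenue has the form
$$C+\sum_v\alpha_vy_v-\sum_{uv\in E}\beta_{uv}y_uy_v,$$
with $C=O(gM)$, $12M\le\alpha_v\le12M+O(g)\le13M$, and $\beta_{uv}\ge13M$. If $y_u=y_v=1$ on an edge, setting one of them to zero loses nothing.

Thus every solution yields an independent set $I$ for which its revenue is at most $C+(12+o(1))M|I|$. A maximum independent set $I^*$ gives revenue at least $C+12M|I^*|$, and $|I^*|\ge g/4$. A $(1+\varepsilon)$-approximation therefore gives $|I|\ge(1-O(\varepsilon)-o(1))|I^*|$. □

## 3 The General-Ranges Model

We use two known hardness results, stated as the gap reductions by which they are proved. In each, $\delta>0$ is any constant, $\varphi$ is a SAT formula, and the conclusion holds with probability at least $9/10$.

**Fact 1 (Halperin and Krauthgamer [10])** *A randomized quasi-polynomial-time reduction maps $\varphi$ to a rooted tree with edge costs, a family of vertex sets called groups, and a number $C$. Let $\nu\ge|\varphi|$ be the size of this instance. If $\varphi$ is satisfiable, some subtree containing the root meets all groups at cost at most $C$. Otherwise every such subtree costs more than $C\log^{2-\delta}\nu$.*

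**Fact 2 (Trevisan [15])** *For some constant $h\ge2$, a randomized polynomial-time reduction maps $\varphi$ to a graph of maximum degree less than $h$ and a number $a_0$. If $\varphi$ is satisfiable, the independence number is at least $a_0$. Otherwise it is at most $a_0/h^{1-\delta}$.*

We discard groups that contain the root. A *rooted subtree* is a subtree that contains the root.

### 3.1 From Trees to Ladders

Consider points in the plane, no two of which share a coordinate. A *chain* is a subset that increases in both coordinates. Later the coordinates will be a product and a price, and chains will be exactly what the ladder permits.

Pricing has no cost constraint, so the budget $C$ has to be built into the positions of the points. We must do this while keeping the logarithm of the size close to $\log\nu$. We use a balanced splitting of the tree, as in [9].

**Lemma 4** *Given a rooted tree with nonnegative edge costs and a budget $C$, of total size $\nu$, one can construct in time $\nu^{O(\log\log\nu)}$ a set $\Pi$ of points labelled by vertices such that:*

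*(i) for every rooted subtree of cost at most $C$, some chain has all its non-root vertices among its labels;*

*(ii) the labels of any chain lie in a rooted subtree of cost at most $e^2C$.*

**Proof:** Fix $d=\lceil\log_{3/2}\nu\rceil$. We define $\Pi(F,c,C)$ recursively, for a tree $F$ with root $r$ and costs $c$. If $F$ is a single edge $rv$, take one point labelled $v$ if $c(rv)\le C$, and no point otherwise.

A tree with at least two edges is the union of two edge-disjoint subtrees that share exactly one vertex $w$ and each have at most two thirds of the edges. Call them $F_1$ and $F_2$, where $r\in F_1$, and root $F_2$ at $w$. Let $\gamma$ be the cost of the path from $r$ to $w$. Let $c'$ be $c$ with that path made free. We form several *options*.

- One option is $\Pi(F_1,c,C)$.
- For each pair $C_1,C_2\in\{0,C/d,2C/d,\dots,C\}$ with $\gamma+C_1+C_2\le(1+2/d)C$, there is an option consisting of $\Pi(F_1,c',C_1)$ with $\Pi(F_2,c,C_2)$ placed above it and to its right.

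Place each option below and to the right of the previous one. A chain then lies within a single option, and within an option it may combine any two chains of the two parts.

The recursion has depth at most $d$, and each call makes $O(d^2)$ calls. This gives the time bound.

For (i), a subtree with no edge in $F_2$ is handled by the first option. Any other rooted subtree contains the path from $r$ to $w$. Round its $c'$-cost in $F_1$ and its $c$-cost in $F_2$ up to multiples of $C/d$. The resulting pair defines an option, and induction applies to both parts.

For (ii), we show that a call of height $k$ gives cost at most $(1+2/d)^kC$. This is clear for a single edge, and it follows by induction for the first option. For any other option, join the two subtrees given by induction with the path from $r$ to $w$. The cost is at most
$$\gamma+(1+2/d)^{k-1}(C_1+C_2)\le(1+2/d)^kC.$$
Finally, $(1+2/d)^d\le e^2$. □

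Let $s=|\Pi|$, and replace the coordinates of each point $u$ by their ranks $x(u),y(u)\in[s]$. A chain *covers* a group if one of its labels belongs to that group.

### 3.2 Negative Results for Max-Buying and Min-Buying

Briest and Krysta [5] encode independent sets by placing color classes at geometrically increasing prices. We put a whole copy of $\Pi$ at each vertex of such an encoding, so that the two hardness gaps multiply.

Take a family of $k$ groups, an integer $\Lambda\ge2$, and a graph $G$ on $[g]$ with a proper coloring $\kappa:[g]\to[T]$. Number the vertices in order of color. Put $U_t=gs\Lambda^t$ and $Z=U_T$.

There is a product $(v,u)$ for each vertex $v$ and point $u\in\Pi$. The ladder orders the products first by $v$ and then by $x(u)$. The *special price* of $(v,u)$ is
$$\sigma(v,u)=U_{\kappa(v)}+(v-1)s+y(u),$$
which lies between $U_{\kappa(v)}$ and $2U_{\kappa(v)}$. Special prices are distinct.

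For each vertex $v$ and each group, create $\Lambda^{T-\kappa(v)}$ identical consumers. They are interested in:

- the products $(v,u)$ for which the label of $u$ lies in the group;
- all products $(v',u)$ for which $v'$ is a neighbor of $v$ of smaller color.

Their range for each of these products consists of its special price alone. Consumers with no products of interest are omitted.

**Lemma 5** *In this instance, the following hold under Min-Buying.*

*(i) If some chain covers all $k$ groups and $G$ has an independent set of size at least $a$, then $OPT\ge akZ$.*

*(ii) From any price vector one can compute an independent set $I$ and a chain covering $c$ groups, such that the revenue is at most $2Z(|I|c+gk/\Lambda)$.*

*If $G$ is a single vertex, then under any buying rule (i) holds and the bound in (ii) can be replaced by $2Zc$.*

**Proof:** Given prices, let $X_v$ be the set of points $u$ for which $(v,u)$ has its special price. The ladder makes each $X_v$ a chain.

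Conversely, any chains $X_v$ can be realized. The selected special prices increase along the ladder. Give every other product the price of the nearest selected product before it, or zero if there is none. This is never that product's own special price.

For (i), use the covering chain at each vertex of the independent set, and the empty chain elsewhere. Every consumer of a chosen vertex $v$ pays at least $U_{\kappa(v)}$.

For (ii), let $I$ consist of the vertices $v$ such that $X_v\ne\emptyset$ and $X_{v'}=\emptyset$ for all neighbors $v'$ of smaller color. This set is independent. Choose the chain $X_v$ that covers the most groups, say $c$.

The consumers of a vertex in $I$ pay at most $2Zc$ in total. A consumer of a vertex $v\notin I$ either buys nothing or finds a product of smaller color acceptable. In the latter case she pays at most $2U_{\kappa(v)}/\Lambda$. Such a vertex therefore contributes at most $2Zk/\Lambda$.

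If $G$ is a single vertex, there is one consumer per group. She buys exactly when her group is covered, and she then pays between $Z$ and $2Z$. □

**Theorem 6** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{\operatorname{polylog}n})$, and fix $\varepsilon>0$. With general ranges and a price ladder, no quasi-polynomial-time algorithm approximates Min-Buying within $\log^{2-\varepsilon}N$. No such algorithm approximates Max-Buying, or any other buying rule, within $\log^{1-\varepsilon}N$.*

**Proof:** Suppose there is such an algorithm for Min-Buying. Given $\varphi$, apply Facts 1 and 2 with $\delta=\varepsilon/8$. Both reductions succeed with probability at least $4/5$, and we assume that they do. Put $\lambda=\log\nu$, and construct $\Pi$ by Lemma 4.

Color the graph from Fact 2 greedily with $h$ colors. Let $G$ be its $r$-th lexicographic power, where $r=\lfloor\log_h\lambda\rfloor$. The vertices of $G$ are $r$-tuples, and two tuples are adjacent if they are adjacent in the first coordinate where they differ. Tuples of colors give a proper coloring with $T=h^r$ colors, and $\lambda/h<T\le\lambda$.

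Independence numbers multiply under this product. With $a=a_0^r$, the independence number of $G$ is thus at least $a$ if $\varphi$ is satisfiable, and at most $a/T^{1-\delta}$ otherwise.

We accept $\varphi$ only on finding one of two witnesses:

- an independent set in $G$ larger than $a/T^{1-\delta}$;
- a rooted subtree that meets all groups and costs at most $C\lambda^{2-\delta}$.

Neither exists if $\varphi$ is unsatisfiable. It remains to find one when $\varphi$ is satisfiable. If the largest color class is not already a witness, then $g\le aT$.

Take $\Lambda=\lceil\lambda\rceil^4$. Each of $\log g$, $\log s$ and $T\log\Lambda$ is $O(\lambda\log\lambda)$. Hence the pricing instance has quasi-polynomial size, with $\log N=O(\lambda\log\lambda)$. For large $\nu$, the algorithm's ratio on it is at most $\rho=\lambda^{2-\varepsilon/2}$.

We run at most $\nu$ rounds. In each round, build the instance for the $k$ groups not yet covered, and run the algorithm. By Lemma 4(i), some chain covers all these groups. Lemma 5 gives
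$$2\bigl(|I|c+gk/\Lambda\bigr)\ge ak/\rho.$$
Since $g/\Lambda\le a/\lambda^3\le a/(4\rho)$, it follows that $|I|c\ge ak/(4\rho)$. So either $I$ is a witness, or we have a chain that covers at least a $T^{1-\delta}/(4\rho)$ fraction of the remaining groups. In the latter case we keep the chain and continue.

If no round produces an independent-set witness, all groups are covered after at most
$$1+4\rho T^{\delta-1}\ln\nu=O(\rho\lambda^\delta)$$
rounds. By Lemma 4(ii), the smallest rooted subtree containing the labels of the kept chains costs
$$O(C\rho\lambda^\delta)=O(C\lambda^{2-3\delta}).$$
For large $\nu$ this is a witness. We have decided SAT in randomized quasi-polynomial time.

For the second statement, let $G$ be a single vertex and take $\rho=\lambda^{1-\varepsilon/2}$. Each round covers at least a $1/(2\rho)$ fraction of the remaining groups. After $O(\rho\lambda)$ rounds we have a subtree of cost $O(C\lambda^{2-\varepsilon/2})$, which is again a witness. □

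## 4 General Algorithms for All Buying Rules

Belgi and Nutov [4] give a deterministic polynomial-time $O(\log|V|)$-approximation for submodular orienteering in a digraph with vertex set $V$. We need only the following special case: in an acyclic digraph, find a source-to-sink path whose vertex set maximizes a given normalized monotone submodular function. Chekuri and Pál [7] had obtained this ratio in quasi-polynomial time, which already matches the class of algorithms in Theorem 6.

Create a vertex $(i,q)$ for each product $i$ and each $q\in Q$, with arcs $(i,q)\to(i+1,q')$ for $q\le q'$. Join a source to the first layer and the last layer to a sink. Paths then correspond to price vectors that obey the ladder. We combine this graph with the harmonic-sum argument of [2], writing $H_m=\sum_{k\le m}1/k$.

**Theorem 7** *With general ranges and a price ladder, Max-Buying has a polynomial-time $O(\log N)$-approximation. One can also compute in polynomial time a single price vector that is an $O(H_m\log N)$-approximation under every buying rule. Without the ladder, the ratios improve to $2$ and $2H_m$.*

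**Proof:** For a set $X$ of vertices, let $f_j(X)$ be the largest $q$ such that some $(i,q)\in X$ has $i\in S_j$ and $q\in[\ell_{ij},b_{ij}]$. Let $f_j(X)=0$ if there is none. The function $\sum_jf_j$ is monotone and submodular, and on paths it equals the Max-Buying revenue. The graph has $N^{O(1)}$ vertices, so the first claim follows from [4].

For $\tau\in Q$, let $c_\tau$ be the largest possible number of consumers with an acceptable product, when all prices are at least $\tau$. This is a submodular path problem on the vertices with $q\ge\tau$. Every buyer then pays at least $\tau$, whichever product she chooses. Trying all $\tau$, we obtain revenue at least $\max_\tau\tau c_\tau/O(\log N)$ under every rule.

The Max-Buying optimum is at least the optimum under any rule. Let $\tau_1\ge\tau_2\ge\cdots$ be its positive payments, with prices in $Q$. Raising all prices below $\tau_k$ to $\tau_k$ preserves the ladder and leaves at least $k$ buyers. Hence $c_{\tau_k}\ge k$, and
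$$\sum_k\tau_k\le H_m\max_\tau\tau c_\tau.$$

Without the ladder, choosing at most one price per product is a partition matroid constraint, for which the greedy algorithm has ratio 2 [8]. Products left unassigned get price $B+1$. The same arguments then give the stated ratios. □

## 5 Conclusion and Open Problems

The effect of a price ladder on budget ranges depends on whether the ranges vary with the product. If they do, the ladder adds a logarithmic factor, and Theorems 6 and 7 determine the exponents under the stated complexity assumption. If they do not, the ladder gives a constant ratio for every ranking.

We have not determined whether uniform Min-Buying has a PTAS in full generality. Our polynomial-time schemes need sparse floors or a bounded ratio of budget to nonzero floor. Theorem 3 rules out APX-hardness unless NP has quasi-polynomial-time algorithms. The best constant for uniform Rank-Buying is also open. Finally, the instances in Theorem 6 use ranges consisting of a single price, and it would be useful to know how their hardness decreases as the ranges widen.

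## A Repetition-Free Common Subsequences

The *repetition-free longest common subsequence* problem asks for a longest common subsequence of two strings in which no symbol occurs twice. Adi et al. [1] proved it APX-hard, and we know of no stronger previous lower bound. An $O(\log N)$-approximation for strings of total length $N$ follows from [4], by counting distinct symbols along a path of matching positions. Lemma 4 shows that this is nearly optimal.

**Theorem 8** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{\operatorname{polylog}n})$. For every fixed $\varepsilon>0$, the repetition-free longest common subsequence problem has no quasi-polynomial-time $\log^{1-\varepsilon}N$-approximation.*

**Proof:** Take the $s$ points of Lemma 4 and a family of $k$ groups. Give each group $M=36s^2k$ symbols of its own. For each point $u$, let $w_u$ be an independent, uniformly random ordering of the symbols of all groups containing its label. Concatenate these words in order of $x(u)$ to form the first string, and in order of $y(u)$ to form the second. A chain covering all groups yields a repetition-free common subsequence of length $Mk$.

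Put $t=18sk$. For $u\ne u'$, the probability that $w_u$ and $w_{u'}$ have a common subsequence of length $t$ is at most
$$\binom{Mk}{t}\frac1{t!}\le\left(\frac{e^2Mk}{t^2}\right)^t=(e/3)^{2t}.$$
With probability more than $1/2$, no pair has one. This condition can be checked, so we resample until it holds.

Now take any repetition-free common subsequence. Its matches pass through fewer than $2s$ pairs of words. Pairs $(w_u,w_{u'})$ with $u\ne u'$ contribute at most $2st=M$ symbols in total. The points $u$ whose word is matched to itself form a chain. If this chain covers $c$ groups, the subsequence has length at most $M(c+1)$.

Suppose some chain covers all $k$ groups. A $\rho$-approximation then gives $c+1\ge k/\rho$. A single point can cover one group, so we obtain a chain covering at least $\max(c,1)\ge k/(2\rho)$ groups. The strings have length $\nu^{O(\log\log\nu)}$, and the last paragraph of the proof of Theorem 6 applies. □
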